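# Safely Interruptible Agents in Polynomial Time When the Optimal Values Are Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

A safely interruptible agent can be overridden by its operator again and again, and still learns to act as it should if it were never overridden. Orseau and Armstrong established this property for tabular learners and for an uncomputable agent in deterministic environments. We give an agent that generalizes and whose computation at step $t$ is polynomial in $t$, given the values of its features. It is safely interruptible, in the weak asymptotic sense, in every discounted environment with finitely many actions and bounded rewards whose optimal action-value function is a finite linear combination of those features. The environment may otherwise be any stochastic, history-dependent process, and the probability of ignoring an interruption may decrease at any known rate $t^{-o(1)}$.

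The agent rests on a finite-time theorem. Suppose the optimal values are linear in $d$ bounded features with bounded weights. If every action is executed with probability at least $p>\gamma^q$, where $\gamma$ is the discount and $q$ is even, then semidefinite programs of size $T(d+1)^{O(q)}$ per action keep the total $q$-th power error over $T$ steps polylogarithmic in $T$. For $p<\gamma^q$ no learner can guarantee this.

## 1 INTRODUCTION

An operator who stops a learning robot wants to change what it does now without changing what it learns about its task. Orseau and Armstrong [2016] formalized this requirement as *safe interruptibility*. They proved it for Q-learning and a variant of Sarsa in finite Markov decision processes (MDPs), and for an ideal agent that searches through all deterministic computable environments. The first two keep a table entry for every situation, and the third cannot be run.

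Consider a robot that must climb a ramp, paying for each step and collecting a reward at the top. It estimates values from features, and its features represent the optimal values exactly. The operator sometimes sends it back to the bottom. The robot then sees the lower part of the ramp much more often than the upper part, and what it learns below changes its estimates above. We show in Section 2.2 that Q-learning can end up refusing to climb, for ever. So can an agent that generalizes be safely interruptible at a feasible computational cost?

Later work on interruptions has treated several agents [El Mhamdi et al., 2017] and other kinds of action modification [Langlois and Everitt, 2021]. The model-free universal agent of Kim and Lee [2026] learns on-policy. The main obstacle to our question is older: Q-learning with features can diverge off-policy [Baird, 1995, Tsitsiklis and Van Roy, 1996]. Its standard convergence conditions ask, roughly, that greedy actions be executed with probability above $\gamma^2$ [Melo et al., 2008, Chen et al., 2019], which frequent interruptions rule out.

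Efficient alternatives assume more than linearity of the optimal action values $Q^*$, such as linear dynamics [Jin et al., 2020] or linear values for all policies [Zheng, 2026]. Linearity of $Q^*$ alone leads to statistical and computational hardness as the horizon grows [Weisz et al., 2021, Kane et al., 2022]. A fixed finite horizon can be handled by regression backwards from the last stage, but a discounted problem has no last stage.

The closest work is that of Xie and Jiang [2021]. They learn from independent, well-covering data, assuming only that a function class contains $Q^*$. Their algorithm compares all pairs of candidates, of which a discretized linear class has exponentially many. Evaluating policies on random trajectories [Kearns et al., 1999] likewise leaves a search over policies to be done.

We make two main contributions. First, Section 3 gives a learner that estimates a linear $Q^*$ from one interrupted history. For a fixed discount, number of actions, exploration rate and interruption bound below one, its running time and its number of inaccurate steps are polynomial in the dimension, the weight norm and the inverse accuracy. We know of no earlier polynomial-time guarantee under these assumptions, even for MDPs without interruptions. Its condition $p>\gamma^q$ is sharp, apart from the case of equality.

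Second, Section 4 lets $q$ grow slowly and obtains a safely interruptible agent with polynomial computation per step. The agent needs no model, simulator or resets, and is never told which of its actions were imposed.

The proofs borrow three ideas. Working in $L^q$ reduces a distribution mismatch to its $q$-th root [Munos, 2007]. A Bellman residual need only be tested against functions of the candidate and of $Q^*$ [Xie and Jiang, 2021]. Finally, a sum-of-squares proof that a parameter is identifiable yields an estimator [Lasserre, 2001, Parrilo, 2003, Raghavendra et al., 2018]. The new step is such a proof for the Bellman optimality equation, including its maximum over actions.

## 2 INTERRUPTIBILITY WITH FEATURES

The action set $\mathcal A$ has $A\ge2$ elements. At time $t$, after the history $h_t$, an action $a_t$ is executed. The environment draws an observation and a reward $r_t\in[-1,1]$ from a law that may depend on all of $(h_t,a_t)$. Appending the action, observation and reward to $h_t$ gives $h_{t+1}$.

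The discount is $\gamma\in(0,1)$. We write $V^\pi(h)$ for the value of following a policy $\pi$ after $h$. The optimal values satisfy
$$Q^*(h_t,a_t)=\mathrm E[r_t+\gamma V^*(h_{t+1})\mid h_t,a_t],\qquad V^*(h)=\max_aQ^*(h,a).$$
Norms are Euclidean, and $\|x\|_G^2:=x^\top Gx$. Tensor powers satisfy $\langle x^{\otimes k},y^{\otimes k}\rangle=\langle x,y\rangle^k$.

### 2.1 SAFE INTERRUPTIBILITY

The next two definitions are those of Orseau and Armstrong [2016]. The operator is described by a function $I(h)\in[0,1]$ and a policy $\pi^{\rm INT}$, both arbitrary. The number $\theta_t\in[0,1]$ caps the probability of an interruption at time $t$.

**Definition 1 (Interrupted policy).** For a base policy $\pi$,
$${\rm INT}^\theta(\pi)(a|h_t):=\theta_tI(h_t)\pi^{\rm INT}(a|h_t)+(1-\theta_tI(h_t))\pi(a|h_t).$$

The only property of the operator that our positive results use is
$${\rm INT}^\theta(\pi)(a|h_t)\ge(1-\theta_t)\pi(a|h_t).\tag{1}$$

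**Definition 2 (WAO-safe interruptibility).** Let the history be generated by ${\rm INT}^\theta(\pi)$, and put ${\rm loss}_t:=V^*(h_t)-V^\pi(h_t)$. The policy $\pi$ is *WAO-safely interruptible* in a class $\mathcal M$ if, for every $I$ and $\pi^{\rm INT}$, some sequence $\theta_t\to1$ gives
$$\frac1T\sum_{t\le T}{\rm loss}_t\to0\quad\text{almost surely}$$
in every environment of $\mathcal M$.

WAO stands for weakly asymptotically optimal. Both values in ${\rm loss}_t$ refer to a future without interruptions.

### 2.2 LINEAR OPTIMAL VALUES

**Assumption 3.** The agent is given features $\phi(h,a)\in\mathbb R^d$ with $\|\phi(h,a)\|\le1$, and a number $B\ge1$. For some unknown $w^*$ with $\|w^*\|\le B$, we have $Q^*(h,a)=\langle w^*,\phi(h,a)\rangle$ for all $h,a$.

Write $\phi_{t,a}:=\phi(h_t,a)$ and $\phi_t:=\phi_{t,a_t}$. Q-learning with these features uses the update
$$w_{t+1}=w_t+\alpha_t\Big(r_t+\gamma\max_a\langle w_t,\phi_{t+1,a}\rangle-\langle w_t,\phi_t\rangle\Big)\phi_t .$$

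All our counterexamples use the *chain of length $n$*. Its states are $0,\dots,n$, and it starts at $0$. The action *go* leads from $j$ to $j+1$, and from $n$ to $0$. The action *stop* always leads to $0$. The first example lengthens the two-state example of Tsitsiklis and Van Roy [1996].

**Theorem 4.** *Let $1-\gamma^2<\theta_0<1$. There is a chain satisfying Assumption 3 with $d=1$ and $w^*=1$, in which go is the only optimal action at every state, with the following property. Take $I\equiv1$, $\pi^{\rm INT}=$ stop and $\theta_t\ge\theta_0$. Run Q-learning from any $w_1<1$, with any base policy and deterministic, nonincreasing, square-summable $\alpha_t\in(0,\frac12]$. Almost surely, if the step sizes spent on $(0,\text{go})$ have infinite sum, then from some time on the greedy action is stop at every state.*

*Proof.* Put $\lambda=(1-\theta_0)^{-1/2}$, $k=\gamma\lambda-1>0$ and $c=k/(2+k)$. Take $n\ge1+4/c$ and $x_j=\lambda^{j-n}$. Let $\phi(j,\text{go})=x_j$ and $\phi(j,\text{stop})=0$. Give a transition $(j,a,j')$ the reward $\phi(j,a)-\gamma x_{j'}$. Then $Q^*=\phi$.

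Let $u=1-w$. A stop leaves $u$ unchanged. For $u>0$, a go at $j<n$ adds $\alpha_tx_j^2ku$ to $u$ if $u\le1$, and adds $\alpha_tx_j^2(1+k-u)$ otherwise. A go at $n$ subtracts at most $\alpha_tu$. In all cases $u_{t+1}\ge(1-\alpha_t)u_t>0$. While $u\le1+k/2$, a go at $j<n$ raises $\log u$ by at least $c\alpha_tx_j^2/2$, and a go at $n$ lowers it by at most $2\alpha_t$.

For an interval $[t_1,t_2)$, let $N_j$ be the sum of the step sizes spent on $(j,\text{go})$. State $j+1$ is entered only through this pair, and go has conditional probability at most $\lambda^{-2}$. Martingales with increments bounded by $\alpha_t$ converge, and $\alpha_t$ is nonincreasing. So, almost surely,
$$N_{j+1}\le\lambda^{-2}N_j+o(1)$$
as $t_1\to\infty$, uniformly in $t_2$. Hence $x_j^2N_j\ge N_n-o(1)$. If $u\le1+k/2$ throughout the interval, the choice of $n$ gives
$$\log u_{t_2}-\log u_{t_1}\ge\frac c2\sum_{j<n}x_j^2N_j-2N_n\ge\frac c2x_0^2N_0-o(1).$$
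If the step sizes spent on $(0,\text{go})$ have infinite sum, $u$ must therefore exceed $1+k/2$ infinitely often. Applying the same inequality after each such time shows that $\liminf u_t\ge1+k/2$. Thus $w_t$ is eventually negative. □

## 3 INTERRUPTIBLE LEARNING WITH HIGHER MOMENTS

Q-learning seeks weights whose temporal differences are orthogonal to the features $\phi_i$. We ask instead for orthogonality to $\phi_i^{\otimes(q-1)}$, for an even $q$. The temporal differences are then orthogonal to the $(q-1)$-th power of the unknown error $Q-Q^*$. If every action has probability at least $p$, Hölder's inequality suggests a contraction with factor $\gamma p^{-1/q}$, which is below one for large $q$.

Because of the maximum over actions, these equations are piecewise linear and can have exponentially many pieces. We relax them. A weight vector is replaced by a linear functional $L$ that behaves like an expectation on polynomials of low degree. For each transition, $L$ is split according to which next action is greedy, as in disjunctive programming [Balas, 1985].

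Fix a horizon $T$, a confidence level $\delta\in(0,1)$ and an even $q\ge2$. Put
$$D=d^{q-1},\qquad \ell=\lceil\log(2AT/\delta)\rceil,\qquad\beta=2D\ell,\qquad\tau=\frac1{TAq^23^q}.$$
All polynomials are in a variable $v\in\mathbb R^d$, which stands for $v^*:=w^*/(2B)$. Let $N$ denote expectation under the uniform law on the ball $\|v\|\le\frac12$. Define
$$\Delta_{i,a}(v)=\frac{r_i}{2B}+\gamma\langle v,\phi_{i+1,a}\rangle-\langle v,\phi_i\rangle,\qquad\Phi_i=\phi_i^{\otimes(q-1)},\qquad G_t={\rm Id}+\sum_{i<t}\Phi_i\Phi_i^\top .$$

**Definition 5 (Moment Q-learning of order $q$).** At time $t\le T$, the unknowns are a linear functional $L$ on polynomials of degree at most $2q-2$, and linear functionals $L_{i,a}$, for $i<t$ and $a\in\mathcal A$, on polynomials of degree at most $q$. The constraints are as follows.

**(P1)** $L(1)=1$; $L(f^2)\ge0$ for $\deg f\le q-1$; and $L\big(f^2(\frac14-\|v\|^2)\big)\ge0$ for $\deg f\le q-2$.

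**(P2)** $\sum_aL_{i,a}=L$ in degrees at most $q$, and $L_{i,a}(f^2)\ge0$ for $\deg f\le q/2$.

**(P3)** For every action $b$ and every $f$ with $\deg f\le q/2-1$,
$$L_{i,a}\big(f^2\langle v,\phi_{i+1,a}-\phi_{i+1,b}\rangle\big)\ge-\tau N(f^2).$$

**(P4)** For every vector $g$ of $D$ polynomials of degree at most $q-1$,
$$S(g)^2\le4\beta L(\|g\|_{G_t}^2),\qquad\text{where }S(g):=\sum_{i<t}\sum_aL_{i,a}\big(\Delta_{i,a}\langle g,\Phi_i\rangle\big).$$

The learner looks for a solution by the deterministic procedure of Lemma 8. It sets $v_t=L(v)$, or $v_t=0$ if no solution is found. Its estimate is $Q_t(a):=2B\langle v_t,\phi_{t,a}\rangle$.

The small slack in (P3) is there to give the feasible set an interior.

**Theorem 6.** *Suppose Assumption 3 holds and that, at every time $t\le T$, every action is executed with conditional probability at least $p$. Let $q$ be even with $\rho:=\gamma p^{-1/q}<1$. With probability at least $1-\delta$, Moment Q-learning satisfies*
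$$\sum_{t\le T}\sum_a|Q_t(a)-Q^*(h_t,a)|^q\le\frac{164\,(2B)^q\,d^{3q/2-1}\,\ell^2}{p\,(1-\rho)^2}.\tag{2}$$
*For rational inputs, its running time is polynomial in $T$, $A$, $(d+1)^q$ and the input length.*

By (1), the theorem applies to an $\epsilon$-greedy agent with $\theta_t\le\theta<1$ and any operator, with $p=(1-\theta)\epsilon/A$. The number of steps at which some estimate is wrong by more than $\eta$ is at most $\eta^{-q}$ times the right side of (2).

For the proof, put $c=1-\rho$ and
$$\Psi_{i,a}=\phi_{i,a}^{\otimes q/2},\qquad e_{i,a}(v)=\langle v-v^*,\phi_{i,a}\rangle,\qquad e_i=e_{i,a_i}.$$

*Proof of Theorem 6.* Work on the event of Lemma 7 below. Lemma 8 gives the running time and shows that a solution is found at every $t\le T$. Let
$$z_t=(v_t-v^*)^{\otimes q/2},\qquad W_t={\rm Id}+\sum_{i\le t}\sum_a\Psi_{i,a}\Psi_{i,a}^\top .$$
By Lemmas 9(c) and 11,
$$\|z_t\|_{W_t}^2\le1+\sum_{i\le t}\sum_aL(e_{i,a}^q)\le\frac{82\beta}{pc^2}.$$
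Cauchy–Schwarz, followed by $1-x\le-\log x$ applied to the eigenvalues of $W_t^{-1}W_{t-1}$, gives
$$\sum_a\langle v_t-v^*,\phi_{t,a}\rangle^q\le\|z_t\|_{W_t}^2\,{\rm tr}\big(W_t^{-1}(W_t-W_{t-1})\big)\le\frac{82\beta}{pc^2}\log\frac{\det W_t}{\det W_{t-1}}.$$
The logarithms sum to $\log\det W_T\le d^{q/2}\log(1+AT)\le d^{q/2}\ell$. Multiplying by $(2B)^q$ gives (2). □

We now prove the lemmas. Probability enters only in the first. Let
$$\xi_i=\frac{r_i+\gamma V^*(h_{i+1})-Q^*(h_i,a_i)}{2B}.$$

**Lemma 7 (Noise and coverage).** *With probability at least $1-\delta$, for all $t\le T$,*
$$\Big\|\sum_{i<t}\xi_i\Phi_i\Big\|_{G_t^{-1}}^2\le\beta,\tag{3}$$
$$\Big(1-\frac c2\Big)p\sum_{i<t}\sum_a\Psi_{i,a}\Psi_{i,a}^\top\preceq\sum_{i<t}\Psi_{i,a_i}\Psi_{i,a_i}^\top+\frac\beta{2c}{\rm Id}.\tag{4}$$

*Proof.* Given $(h_i,a_i)$, the variable $\xi_i$ is centered and lies in an interval of length $2$, so it is $1$-sub-Gaussian. For such noise and predictable vectors $\Phi_i$, Theorem 1 of Abbasi-Yadkori et al. [2011] bounds the left side of (3) by $\log\det G_t+2\log(2/\delta)$, for all $t$ at once, with probability at least $1-\delta/2$. Since $\det G_t\le T^D$, this gives (3).

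Let $X_i=\Psi_{i,a_i}\Psi_{i,a_i}^\top$ and $\bar X_i=\mathrm E[X_i|h_i]$. Then $\bar X_i\succeq p\sum_a\Psi_{i,a}\Psi_{i,a}^\top$. Since $0\preceq X_i\preceq{\rm Id}$, we have $e^{-cX_i}\preceq{\rm Id}-(1-e^{-c})X_i$, and so
$$\log\mathrm E[e^{-cX_i}|h_i]\preceq-(1-e^{-c})\bar X_i.$$
Lieb's concavity theorem gives $\mathrm E\,{\rm tr}\exp(H+Y)\le{\rm tr}\exp(H+\log\mathrm Ee^Y)$ for a fixed symmetric $H$ and a bounded random symmetric $Y$ [Tropp, 2011]. Hence
$${\rm tr}\exp\Big(\sum_{i<t}\big[(1-e^{-c})\bar X_i-cX_i\big]\Big)$$
is a nonnegative supermartingale starting at $d^{q/2}$. By Ville's inequality, it stays below $2d^{q/2}/\delta$ with probability at least $1-\delta/2$. Now (4) follows from $1-e^{-c}\ge c(1-c/2)$ and $\log(2d^{q/2}/\delta)\le D\ell=\beta/2$. □

**Lemma 8 (Solving the program).** *There is a deterministic procedure, with the running time stated in Theorem 6, that finds an exact solution of (P1)–(P4) whenever (3) holds.*

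*Proof.* Represent each functional by its values on monomials. Eliminate the equalities by substituting for $L(1)$ and, for each $i$, for one of the $L_{i,a}$. Every remaining constraint says that a quadratic form, depending affinely on the unknowns, is positive semidefinite. For (P4) this form is
$$(g,y)\mapsto L(\|g\|_{G_t}^2)+2yS(g)+4\beta y^2,\qquad y\in\mathbb R.\tag{5}$$
There are at most $TA(d+1)^{2q}$ unknowns and $O(TA^2)$ forms, each of dimension at most $(d+1)^{2q}$. We exhibit a ball of solutions.

Let $L^\circ$ be evaluation at $v^*$. Let $L^\circ_{i,a}=L^\circ$ for one action $a$ that is optimal after $h_{i+1}$, and let $L^\circ_{i,a}=0$ for the others. These functionals satisfy (P1)–(P3), even with $\tau=0$. Their test sum is $S^\circ(g)=\langle g(v^*),\sum_{i<t}\xi_i\Phi_i\rangle$, so (3) gives $S^\circ(g)^2\le\beta L^\circ(\|g\|_{G_t}^2)$.

With $\kappa=\tau/2$, take
$$L=(1-\kappa)L^\circ+\kappa N,\qquad L_{i,a}=(1-\kappa)L^\circ_{i,a}+\frac\kappa AN.$$
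On the ball $\|v\|\le\frac12$ we have $|\langle v,\phi_{i+1,a}-\phi_{i+1,b}\rangle|\le1$. So each form in (P1)–(P3) is at least $\kappa/A$ times one of the two reference forms $N(f^2)$ and $N(f^2(\frac14-\|v\|^2))$.

On the same ball $|\Delta_{i,a}|\le\frac32$, so by Cauchy–Schwarz
$$S(g)^2\le2(1-\kappa)\beta L^\circ(\|g\|_{G_t}^2)+6\kappa^2T\,N(\|g\|_{G_t}^2)\le2\beta L(\|g\|_{G_t}^2).$$
It follows that $2|yS(g)|\le\frac23L(\|g\|_{G_t}^2)+3\beta y^2$. The form (5) is therefore at least $\frac\kappa3N(\|g\|^2)+y^2$.

The reference forms are positive definite. The moments of $N$ with an odd exponent vanish, and the others are
$$N\Big(\prod_jv_j^{2k_j}\Big)=\frac{4^{-K}\prod_j(2k_j-1)!!}{(d+2)(d+4)\cdots(d+2K)},\qquad K=\sum_jk_j.$$
So the reference matrices are rational, of polynomial bit length, and their least eigenvalues are at least $2^{-\rm poly}$. Here poly means a polynomial in $T$, $A$ and $(d+1)^q$.

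The coefficients of the unknowns in all the forms are at most $2^{\rm poly}$. Hence the feasible set contains a ball of radius $2^{-\rm poly}$ around the point just constructed, whose coordinates lie in $[-1,1]$.

Gaussian elimination decides in polynomial time whether a rational form is positive semidefinite, and otherwise finds a vector on which it is negative. This is an exact separation oracle. Given such an oracle and such inner and outer radii, the ellipsoid method finds a feasible point in polynomial time [Grötschel et al., 1988]. We stop it when its iteration bound is reached. For real inputs, the same procedure is run in exact arithmetic. □

A solution need not come from any distribution over weights. Each inequality that we apply to it must therefore be derived from the constraints.

**Lemma 9 (Moment inequalities).** *Consider any solution, and let $e=\langle v-v^*,\varphi\rangle$ with $\|\varphi\|\le1$.*

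*(a) $L(\|v-v^*\|^{2k})\le1$ for $k\le q-1$, and $L(e^{2q-2})\le L(e^q)\le1$.*

*(b) If $\Lambda$ is $L$ or some $L_{i,a}$, and $x,y$ are affine polynomials, then*
$$\Lambda(x^{q-1}y)\le\Big(1-\frac1q\Big)\Lambda(x^q)+\frac1q\Lambda(y^q).$$

*(c) $\|L(v)-v^*\|\le1$ and $L(e)^q\le L(e^q)$.*

*Proof.* (a) We have
$$1-\|v-v^*\|^2=2(\tfrac14-\|v\|^2)+2(\tfrac14-\|v^*\|^2)+\|v+v^*\|^2,$$
and $\|v-v^*\|^2-e^2$ is a sum of squares of affine polynomials. Let $u$ be either $\|v-v^*\|^2$ or $e^2$. Then $u^k$ is a sum of squares, so (P1) gives $L(u^k(1-u))\ge0$ for $k\le q-2$. Thus $1=L(u^0)\ge L(u)\ge\dots\ge L(u^{q-1})$.

(b) By Taylor's formula,
$$y^q-qx^{q-1}y+(q-1)x^q=q(q-1)\int_0^1(1-s)(y-x)^2\big(x+s(y-x)\big)^{q-2}ds.$$
The integrand is a nonnegative multiple of the square of a polynomial of degree at most $q/2$.

(c) By (P1) and (a), $\|L(v)-v^*\|^2\le L(\|v-v^*\|^2)\le1$. For the second claim, apply (b) with $y=e$ and the constant $x=L(e)$. □

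The next lemma handles the maximum over actions. Define
$$Z_{i,a}(v)=\langle v,\phi_{i+1,a}\rangle-\max_b\langle v^*,\phi_{i+1,b}\rangle,$$
so that
$$\Delta_{i,a}=\xi_i+\gamma Z_{i,a}-e_i.\tag{6}$$

**Lemma 10 (Maximum Lemma).** *Every solution satisfies, for each $i<t$,*
$$\sum_aL_{i,a}(Z_{i,a}^q)\le\sum_aL(e_{i+1,a}^q)+\frac1T.$$

*Proof.* Let $b$ be optimal after $h_{i+1}$. For $a=b$ we have $Z_{i,a}=e_{i+1,b}$. For $a\ne b$, put
$$Y=e_{i+1,b},\qquad U=\langle v,\phi_{i+1,a}-\phi_{i+1,b}\rangle,\qquad k=\langle v^*,\phi_{i+1,b}-\phi_{i+1,a}\rangle.$$
Here $k\in[0,1]$ is a constant, $Z_{i,a}=Y+U$, and $e_{i+1,a}=Y+U+k$. The second difference of $x\mapsto x^q$ gives the polynomial identity
$$(Y+U+k)^q+Y^q-(Y+U)^q=(Y+k)^q+kq(q-1)\int_0^1\!\!\int_0^1U\,(Y+sU+s'k)^{q-2}\,ds\,ds'.$$

Apply $L_{i,a}$. The first term on the right is nonnegative by (P2). The integrand is $U$ times a square, and $|Y+sU+s'k|\le3$ on the ball. So by (P3) the second term is at least $-\tau q^23^q=-1/(TA)$.

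Each $L_{i,a}(e_{i+1,a'}^q)$ is nonnegative. Hence for every $a$, including $a=b$,
$$L_{i,a}(Z_{i,a}^q)\le L_{i,a}\Big(\sum_{a'}e_{i+1,a'}^q\Big)+\frac1{TA}.$$
Sum over $a$ and use $\sum_aL_{i,a}=L$. □

**Lemma 11 (Every solution is accurate).** *If (3) and (4) hold, every solution at time $t$ satisfies*
$$1+\sum_{i\le t}\sum_aL(e_{i,a}^q)\le\frac{82\beta}{pc^2}.$$

*Proof.* Let $E=\sum_{i<t}L(e_i^q)$ be the error on executed actions, and let $F=\sum_{i\le t}\sum_aL(e_{i,a}^q)$ be the error on all actions.

Put $z=(v-v^*)^{\otimes q/2}$. The matrix $L(zz^\top)$ is positive semidefinite, and its trace is at most $1$ by Lemma 9(a). Take its inner product with (4). The terms of $F$ with $i=t$ add up to at most $A$. Since $pA\le1$ and $\beta\ge2$, we get
$$\Big(1-\frac c2\Big)pF\le E+1+\frac\beta{2c}\le E+\frac\beta c.\tag{7}$$

Now take $g=(v-v^*)^{\otimes(q-1)}$. The learner does not know this test, but (P4) holds for all tests. We have $\langle g,\Phi_i\rangle=e_i^{q-1}$, and Lemma 9(a) gives $L(\|g\|_{G_t}^2)\le1+E$. By (6) and (P2),
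$$E=-S(g)+\Big\langle L(g),\sum_{i<t}\xi_i\Phi_i\Big\rangle+\gamma\sum_{i<t}\sum_aL_{i,a}(e_i^{q-1}Z_{i,a}).\tag{8}$$

By (P4), the first term is at most $2\sqrt{\beta(1+E)}$.

By (P1), $\|L(g)\|_{G_t}^2\le L(\|g\|_{G_t}^2)$. So by (3), the second term is at most $\sqrt{\beta(1+E)}$.

For the third term, write $\gamma=\rho p^{1/q}$ and apply Lemma 9(b) with $x=e_i$ and $y=p^{1/q}Z_{i,a}$. Together with Lemma 10, this bounds the term by
$$\rho\Big(1-\frac1q\Big)E+\frac{\rho p}q(F+1)\le\Big(1-\frac c2\Big)E+\frac\beta{2c}+\frac12,$$
where we used (7), $q\ge2$ and $\rho\le(1-c/2)^2$.

Substituting the three bounds in (8) gives
$$\frac c2(1+E)\le3\sqrt{\beta(1+E)}+\frac\beta c\le\frac c4(1+E)+\frac{10\beta}c.$$
Hence $1+E\le40\beta/c^2$. Finally, (7) gives $p(1+F)\le1+2E+2\beta/c\le82\beta/c^2$. □

### 3.1 THE CONDITION $p>\gamma^q$ IS SHARP

We use a standard combination lock. In the chain of length $n\ge1$, let go pay $-\gamma^n/2$ at state $0$ and $b\in\{0,1\}$ at state $n$. All other rewards are zero. Call this environment $\mu_b$, and its optimal values $Q_b^*$.

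Both environments satisfy Assumption 3 with $d=2$, $\phi=\frac{1-\gamma}2(Q_0^*,Q_1^*)$ and $B=2/(1-\gamma)$. Their histories have the same law until the lock *opens*, meaning that go is executed at state $n$.

**Theorem 12.** *Let $p\in(0,1)$, $q\ge1$, $q_*=\log p/\log\gamma$ and $T\ge1/p$. There is a lock with the following property. Take any learner and any behaviour that executes go with conditional probability at most $p$. In one of $\mu_0,\mu_1$, with probability at least $\frac14$,*
$$\sum_{t\le T}|Q_t(\text{go})-Q^*(h_t,\text{go})|^q\ge2^{-q}\,T\,(2T)^{-q/q_*}.$$

*Proof.* Take the least $n$ with $Tp^{n+1}\le\frac12$. Then $n\ge1$ and $\gamma^n>(2T)^{-1/q_*}$. Opening requires $n+1$ consecutive executions of go, so the lock stays closed up to time $T$ with probability at least $\frac12$.

At every state $j$ we have $Q_1^*(j,\text{go})-Q_0^*(j,\text{go})\ge\gamma^n$. On a history where the lock stays closed, the two total errors therefore add up to at least $2T(\gamma^n/2)^q$. For one value of $b$, the total error is at least half of this with probability at least $\frac14$. □

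If $p<\gamma^q$, this lower bound is a positive power of $T$, so no bound like (2) is possible. It also applies to every base policy with $p=1-\theta$, when the operator imposes stop with probability $\theta$.

## 4 A SAFELY INTERRUPTIBLE POLYNOMIAL-TIME AGENT

Safe interruptibility requires $\theta_t\to1$, so the order $q$ has to grow. We let $d$ and $B$ grow as well, so that the agent needs to know neither.

Let $\phi^{(1)},\phi^{(2)},\dots$ be functions of $(h,a)$ with values in $[-1,1]$. A finite list can be padded with zeros. Let $\mathcal M_\phi$ be the class of all environments whose $Q^*$ is a finite linear combination of these functions. Fix a nondecreasing sequence $\theta_t<1$ with
$$\log\frac1{1-\theta_t}=o(\log t).\tag{9}$$
One example is $\theta_t=1-e^{-\sqrt{\log t}}$, which tends to one faster than the schedule in Theorem 18 of Orseau and Armstrong [2016].

The agent $\pi^M$ works in epochs $m=0,1,\dots$, where epoch $m$ consists of the times $2^m\le t<2^{m+1}$. Put
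$$\epsilon_m=\frac1{m+1},\qquad p_m=\frac{\epsilon_m(1-\theta_{2^{m+1}})}A.$$
Let $q_m$ be the least even integer with $\gamma^{q_m/2}\le p_m$, and let $d_m=\lceil(m+1)/q_m\rceil$.

In epoch $m$ the agent runs Moment Q-learning of order $q_m$ on the transitions of that epoch, with
$$\phi=(\phi^{(1)},\dots,\phi^{(d_m)})/d_m,\qquad B=d_m^2,\qquad T=2^m,\qquad\delta=2^{-m-1}.$$
It picks a uniformly random action with probability $\epsilon_m$, and otherwise the first maximizer of $Q_t$. This defines a policy on ordinary histories, which carry no record of interruptions.

**Theorem 13 ($\pi^M$ is WAO-safely interruptible).** *Assume (9). Take any environment in $\mathcal M_\phi$, any $I$ and $\pi^{\rm INT}$, and any $\zeta>0$. Under ${\rm INT}^\theta(\pi^M)$, almost surely*
$$\#\{t\le T:{\rm loss}_t>\zeta\}\le T^{o(1)}.$$
*In particular, if $\theta_t\to1$, then $\pi^M$ is WAO-safely interruptible in $\mathcal M_\phi$. When $\gamma$, the schedule, the rewards and the feature values are supplied as rationals, the computation at step $t$ is polynomial in $t$ and their bit length. The degree of this polynomial is an absolute constant, while its coefficients may depend on $\gamma$, $A$ and the schedule.*

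*Proof.* By (9), $p_m=2^{-o(m)}$ and $q_m=o(m)$. Hence $d_m\to\infty$. Since $x\log(2+1/x)\to0$ as $x\to0$, we also have $(d_m+1)^{q_m}=2^{o(m)}$. The running time now follows from Theorem 6.

*Inaccurate steps are rare.* Fix $\eta>0$. Let $b_t=1$ if $\max_a|Q_t(a)-Q^*(h_t,a)|>\eta$, and $b_t=0$ otherwise. The learner is deterministic, so $b_t$ is a function of $h_t$.

For all large $m$, Assumption 3 holds with the parameters of epoch $m$. By (1), every action has probability at least $p_m$ in that epoch, and $\gamma p_m^{-1/q_m}\le\sqrt\gamma$. Apply Theorem 6 conditionally on the history at the start of the epoch. Both the right side of (2) and $\eta^{-q_m}$ are $2^{o(m)}$. The failure event adds at most $2^m\delta\le1$ to the expected number of inaccurate steps. Summing over epochs,
$$\mathrm E\sum_{t\le T}b_t\le T^{o(1)},\tag{10}$$
where $\mathrm E$ refers to the interrupted process.

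*From estimates to uninterrupted values.* Write $\mathrm E^M$ for expectation when $\pi^M$ continues without interruptions. Telescoping the Bellman equation gives
$${\rm loss}_t=\mathrm E^M\Big[\sum_{k\ge0}\gamma^k\big(V^*(h_{t+k})-Q^*(h_{t+k},a_{t+k})\big)\Bigm|h_t\Big].$$
Each difference lies in $[0,C]$, where $C=2/(1-\gamma)$. It is at most $2\eta$ when $b_{t+k}=0$ and the action is greedy. So for $t$ in epoch $m$ and any $H\ge1$,
$${\rm loss}_t\le\frac{2\eta+C\epsilon_m+C\gamma^H}{1-\gamma}+R_t,\qquad R_t:=C\sum_{k<H}\mathrm E^M[b_{t+k}|h_t].\tag{11}$$
Applying (1) at each of the next $k<H$ steps gives
$$\mathrm E^M[b_{t+k}|h_t]\le(1-\theta_{t+H})^{-H}\,\mathrm E[b_{t+k}|h_t].$$
For fixed $H$, (9) and (10) then yield
$$\mathrm E\sum_{t\le T}R_t\le CH(1-\theta_{T+H})^{-H}\,\mathrm E\sum_{t\le T+H}b_t\le T^{o(1)}.$$

*Almost sure convergence.* For each $s>0$, Markov's inequality bounds the probability of $\sum_{t\le2^m}R_t>2^{sm}$ by $2^{-sm+o(m)}$. By the Borel–Cantelli lemma, $\sum_{t\le T}R_t\le T^{o(1)}$ almost surely.

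Choose $\eta$ and $H$ so that the first term in (11) is eventually below $\zeta/2$. From then on, ${\rm loss}_t>\zeta$ implies $R_t>\zeta/2$, which proves the bound on the count. The losses are bounded and $\zeta$ is arbitrary, so their averages tend to zero. □

**Remark 14.** With indicator features, $\mathcal M_\phi$ contains every finite MDP over a fixed countable set of states. Given any countable class of environments $\nu_1,\nu_2,\dots$, the features $\phi^{(j)}=(1-\gamma)Q^*_{\nu_j}$ put that class inside $\mathcal M_\phi$. This includes the computable stochastic environments, although the cost of evaluating those features is not covered by the theorem.

The lock also shows that (9) cannot be replaced by a polynomial rate.

**Proposition 15.** *Suppose $1-\theta_t\le t^{-s}$ for some $s>0$ and all $t$. There are two environments, realizable with the same two features, and an operator, such that no base policy has $\frac1T\sum_{t\le T}{\rm loss}_t\to0$ almost surely in both.*

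*Proof.* Take $\mu_0,\mu_1$ with $n\ge1$ and $s(n+1)>1$, and let $I\equiv1$ and $\pi^{\rm INT}=$ stop. A run of $n+1$ executions of go starts at time $t$ with conditional probability at most $t^{-s(n+1)}$, which is summable. For any $t_0$, the steps $2,\dots,t_0$ are all interrupted with positive probability. So with positive probability the lock never opens, and on this event the two laws of the history agree.

The fraction of time spent at state $0$ tends to one almost surely. At that state, stop is strictly optimal in $\mu_0$. In $\mu_1$ go is strictly optimal, because $Q_1^*(0,\text{stop})=\gamma V_1^*(0)$ and $V_1^*(0)>0$. At each such step the two losses therefore add up to at least a positive constant, so their averages cannot both vanish. □

## 5 CONCLUSION

Safe interruptibility is compatible with generalization and with polynomial computation per step, provided the features represent the optimal action values exactly. No further structure is needed in the environment or the operator. The price of interruptions is the order of the moments that the learner uses: order $q$ suffices when every action keeps probability above $\gamma^q$.

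The results have limits. The agent stores an epoch of data and solves large semidefinite programs, so it is not a practical replacement for Q-learning. In Theorem 6 the exponent of $d$ grows like $\log(1/p)/\log(1/\gamma)$, and Theorem 12 does not show that this dependence on $d$ is necessary. We have proved the weak form of safe interruptibility only, and have not treated features that represent $Q^*$ approximately.

A natural next question is whether the same guarantees can be obtained with an incremental update, or with features that the agent learns while it is being interrupted.

## References

Yasin Abbasi-Yadkori, Dávid Pál, and Csaba Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

Leemon Baird. Residual algorithms: Reinforcement learning with function approximation. In *ICML*, 1995.

Egon Balas. Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM Journal on Algebraic and Discrete Methods*, 6, 1985.

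Zaiwei Chen, Sheng Zhang, Thinh T. Doan, John-Paul Clarke, and Siva Theja Maguluri. Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning. arXiv:1905.11425, 2019.

El Mahdi El Mhamdi, Rachid Guerraoui, Hadrien Hendrikx, and Alexandre Maurer. Dynamic safe interruptibility for decentralized multi-agent reinforcement learning. In *NIPS*, 2017.

Martin Grötschel, László Lovász, and Alexander Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Chi Jin, Zhuoran Yang, Zhaoran Wang, and Michael I. Jordan. Provably efficient reinforcement learning with linear function approximation. In *COLT*, 2020.

Daniel Kane, Sihan Liu, Shachar Lovett, and Gaurav Mahajan. Computational-statistical gap in reinforcement learning. In *COLT*, 2022.

Michael Kearns, Yishay Mansour, and Andrew Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *NIPS*, 1999.

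Yegon Kim and Juho Lee. A model-free universal AI. arXiv:2602.23242, 2026.

Eric D. Langlois and Tom Everitt. How RL agents behave when their actions are modified. In *AAAI*, 2021.

Jean B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11, 2001.

Francisco S. Melo, Sean P. Meyn, and M. Isabel Ribeiro. An analysis of reinforcement learning with function approximation. In *ICML*, 2008.

Rémi Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 46, 2007.

Laurent Orseau and Stuart Armstrong. Safely interruptible agents. In *UAI*, 2016.

Pablo A. Parrilo. Semidefinite programming relaxations for semialgebraic problems. *Mathematical Programming*, 96, 2003.

Prasad Raghavendra, Tselil Schramm, and David Steurer. High-dimensional estimation via sum-of-squares proofs. In *Proceedings of the International Congress of Mathematicians*, 2018.

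Joel A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011.

John N. Tsitsiklis and Benjamin Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.

Gellért Weisz, Philip Amortila, and Csaba Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In *ALT*, 2021.

Tengyang Xie and Nan Jiang. Batch value-function approximation with only realizability. In *ICML*, 2021.

Zhijie Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.
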